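\documentclass[11pt,leqno]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{fullpage}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A minimax theorem for generalized recursive games with buyout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a minimax theorem for two-player zero-sum generalized recursive games, that is, stochastic games whose stakes may grow without bound. The state space is arbitrary. We assume compact action sets, finitely many outcomes per round with continuous probabilities, and a buyout option for each player. Expected gains and losses may both be infinite, and under two standard conventions for this case even a four-state game can fail to have a value. We define expected return instead in the manner of Perron's integral, which gives the classical return whenever expected gains or expected losses are finite. The value then always exists, and is an explicitly characterized fixed point of the value map. As the rule for dividing an unclaimed pot varies, it runs through all fixed points.

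For finite games with buyout we deduce results in classical terms. For almost all payoffs there are stationary $\eps$-saddle points along which expected stakes decay exponentially. With perfect information there is always an exact saddle point with absolutely convergent return. Both hold against all deviations whose classical return is defined. The second result applies to money backgammon with an unlimited doubling cube.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}
Shapley \cite{Sh} and Everett \cite{E} proved that finite discounted stochastic games and finite recursive games have a value. In both cases the value is a fixed point of the {\it value map} $T$, which sends a vector of continuation payoffs to the vector of values of the resulting one-shot games. In both cases, too, the stakes never increase, so that $T$ is nonexpansive and the total payoff is bounded.

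Many games played for money are not of this kind. In Guts Poker the losers match the pot, and in backgammon the players may redouble indefinitely. Castronova, Chen, and Zumbrun \cite{CCZ} introduced {\it generalized recursive games} to describe this situation. For games with a single state, in which a player may buy out for a fee proportional to the stakes, they defined a lower value $\underline V$ and an upper value $\overline V$ by truncation. They observed that funds may remain in the pot forever, so that $\underline V<\overline V$ and the fundamental theorem of games appears to fail. They remarked that when it does hold, optimal play behaves like a game of diminishing returns, and they proposed the multi-state theory as an open problem. The subsequent papers \cite{BLPWZ,BBDJZ} develop the single-state case and its application to Guts.

With several states a new difficulty appears. Iterates of a monotone map of one variable are monotone, but iterates of $T$ in several variables may oscillate. Indeed, it is undecidable whether they converge (Appendix \ref{s:undec}). Nor can one simply take the expectation of the total payoff, since expected gains and expected losses may both be infinite. One may assign the return $-\infty$ in that case, or use the lim inf of expected partial sums. We show in Section \ref{s:fail} that with either convention a four-state game with buyouts need not have a value.

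Our main result, Theorem \ref{main}, is that the minimax theorem holds once expected return is defined in the manner of Perron's integral. Winnings are declared to be worth at least $r$ if on every play they eventually dominate a fair or favorable game started from $r$. This gives the classical return whenever expected gains or expected losses are finite, and gives no profit to a doubling strategy. With this definition {\it every generalized recursive game with buyout has a value}, for any number of states and any growth of stakes, provided that actions are compact and each round has finitely many outcomes, with continuous probabilities. The value is the least fixed point of $T$ having a property that we call saturation.

The theorem holds for any rule $k$ dividing the pot of an unfinished game, and the resulting values $V_k$ are exactly the fixed points of $T$; see Corollary \ref{fixed}. The lower and upper values of \cite{CCZ} belong to the two rules under which one player or the other forfeits the pot. Thus the gap between them is the difference between the values of two games, each of which is determined.

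We then return to ordinary expectations, for games with buyout and finitely many states. With a buyout at fixed fee, $\underline V$ and $\overline V$ are both limits of payoffs of stationary $\eps$-equilibria in which no funds are lost (Theorem \ref{noloss}). Finite games with generic payoffs have stationary $\eps$-saddle points with exponentially vanishing expected stakes (Theorem \ref{generic}), and genericity cannot be dropped. Finite games of perfect information always have an exact saddle point with absolutely convergent return (Theorem \ref{perfect}). These saddle points hold against all deviations whose classical return is defined. In particular, money backgammon has an equilibrium with finite expected payments, despite the ``Petersburg'' positions in which natural play leads to a divergent expectation.

The closest earlier work is that of Maitra and Sudderth \cite{MS1,MS2} on games with bounded lim sup payoff. Our saturation condition is a form of their fixed-point operator, and our strategy for player 2 follows their use of successive stopping games. Martin \cite{M} proved determinacy for all bounded Borel payoffs. Unbounded payoffs are studied in \cite{BKN} for turn-based games with accumulated reward, and in the recent preprint \cite{U} for Blackwell games. Our concern is with games in which some strategy pairs have no classical return, and we claim no novelty for existence of a value when all pairs have one. Stakes factors exceeding one are treated for one player under a transience hypothesis in \cite{FH}, and control with stopping is treated for two players under a contraction hypothesis in \cite{FG}. The definition of return is adapted from Perron's minor functions \cite{Sa} and the related lower expectations of Shafer and Vovk \cite{SV}.

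\section{Description of the game}\label{s:desc}
A generalized recursive game has a set $S$ of states. At state $s$, players 1 and 2 (``he'' and ``she'') simultaneously choose actions $i$ and $j$ from compact metric spaces $I_s$ and $J_s$. An outcome $c$ is drawn from a finite set $C_s$ with probability $q_s(c|i,j)$, continuous in $(i,j)$, and is announced. It determines a payoff $\alpha(c)\in\R$, a stakes factor $\beta(c)\geq0$, and a next state $s(c)$. Player 2 pays player 1 the current stakes times $\alpha(c)$, and the stakes are then multiplied by $\beta(c)$. Termination is represented by $\beta(c)=0$. The game is {\it finite} if $S$ and all $I_s$, $J_s$ are finite.

Fix an initial state. A {\it history} is a finite sequence $h=(c_1,\dots,c_n)$ of successive outcomes, and a {\it play} is an infinite one. The history $h$ ends in a state $s(h)$, with stakes and winnings
$$
Z(h)=\prod_{m=1}^n\beta(c_m),\qquad W(h)=\sum_{m=1}^n\beta(c_1)\cdots\beta(c_{m-1})\,\alpha(c_m).
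$$
For any function of histories, a subscript $n$ denotes its value after $n$ rounds. Strategies $\sigma$, $\tau$ assign mixed actions to histories, and are {\it stationary} if they depend only on the current state. A pair $(\sigma,\tau)$ determines a law on plays, with expectation $\E=\E_{\sigma,\tau}$.

\subsection{The value map}
For $v:S\to\R$ and mixed actions $x,y$, set
\begin{equation}\label{T}
\Psi_s(x,y;v)=\sum_{c\in C_s}q_s(c|x,y)\big(\alpha(c)+\beta(c)v(s(c))\big),\qquad
Tv(s)=\max_x\min_y\Psi_s(x,y;v).
\end{equation}
By the minimax theorem for continuous games on compact sets, the extrema are attained and may be interchanged. We call the optimizers {\it optimal for $Tv$}. The map $T$ is monotone. It is continuous under pointwise convergence, since $Tv(s)$ is a Lipschitz function of finitely many values of $v$. We call $v$ a {\it subsolution} if $v\leq Tv$ and a {\it supersolution} if $Tv\leq v$, and write $\vee$, $\wedge$ for pointwise maximum and minimum.

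Define the {\it fortune}
$$
F^v(h)=W(h)+Z(h)v(s(h)).
$$
If $x$ is optimal for $Tv$ at $s(h)$, then
\begin{equation}\label{step}
\sum_c q_{s(h)}(c|x,y)F^v(hc)\geq F^{Tv}(h)\quad\hbox{for all }y.
\end{equation}
If $y$ is optimal, the reverse inequality holds for all $x$.

\subsection{Settlement and buyout}
A {\it settlement} is a function $k:S\to\R$, giving the amount per unit stake credited to player 1 while the game stands unfinished. His account after $n$ rounds is then $F^k_n$. Everett's convention is $k=0$.

The game {\it has buyout} if, from each initial state, each player has a strategy ensuring $Z_m=0$ almost surely, for some $m$ independent of the opposing strategy. The main example is an {\it immediate buyout with fee $t\geq0$}. Here each player has at each state an extra action ending the game, with $\alpha=-t$ if player 1 uses it and $\alpha=t$ if only player 2 does. In this case $-t\leq Tv\leq t$ for every $v$, and the lower and upper values of \cite{CCZ} take the form
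\begin{equation}\label{ccz}
\underline V=\lim_{n\to\infty}T^n(-t),\qquad \overline V=\lim_{n\to\infty}T^n(t).
\end{equation}
These are the least and greatest fixed points of $T$. Continuous Guts between two coalitions, each allowed to walk away, is a single-state game with buyout. Its actions are thresholds, and its outcomes record who held and who won.

The minimax theorem uses buyout only through the following consequence. {\it Barriers} for $k$ are a subsolution $a$ and a supersolution $b$ with $a\leq k\leq b$.

\begin{lemma}\label{barrier}
In a game with buyout, every settlement has barriers.
\end{lemma}

\begin{proof}
The sequence $a_0=k$, $a_{j+1}=k\wedge Ta_j$ is nonincreasing. Fix an initial state $s$ and a strategy $\sigma$ ensuring $Z_m=0$. Let $\mu$ be the minimum of $F^k$ over the finitely many histories of length at most $m$. We claim that $F^{a_j}(h)\geq\mu$ for all $j$ and all such histories that can occur under $\sigma$. At length $m$ this holds because $Z(h)=0$. At smaller lengths it follows by backward induction, since $F^{Ta_j}(h)$ is at least the minimum of $F^{a_j}(hc)$ over the outcomes possible under $\sigma(h)$. Thus $a_j(s)\geq\mu$. The limit $a$ is therefore finite and satisfies $a=k\wedge Ta$. The construction of $b$ is symmetric.
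\end{proof}

In the games of Shapley and Everett, large negative and positive constants are barriers for $k=0$.

\section{Modeling of expected return}\label{s:return}

\subsection{The classical case}
Let
$$
G^\pm=\sum_{n\geq1}Z_{n-1}\,\alpha(c_n)^\pm
$$
be the total gains and losses of player 1, where $r^\pm=(\pm r)\vee0$. If $\E G^+$ or $\E G^-$ is finite, the pair $(\sigma,\tau)$ has the {\it classical return}
$$
e(\sigma,\tau)=\E G^+-\E G^-=\lim_{n\to\infty}\E W_n\in[-\infty,\infty].
$$
If both are finite, we call the pair {\it convergent}.

\subsection{Failure of two standard conventions}\label{s:fail}
The classical return may be extended to all pairs by using $\liminf_n\E W_n$, or by assigning $-\infty$ whenever $\E G^-=\infty$. In the examples we call $\E[Z_n;A]$ the {\it mass} of an event $A$ at time $n$.

\begin{proposition}\label{fail}
There is a finite game with four states and immediate buyout in which, for both extensions, $\sup_\sigma\inf_\tau\leq-3/2$ and $\inf_\tau\sup_\sigma\geq0$.
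\end{proposition}

\begin{proof}
The fee is $3$. At the initial state $s$, unless someone buys out, the stakes double and a fair coin sends play to $s$ or $z$. At $z$, player 2 either ends the game without payment, or pays $1$ and moves to $w$. At $w$, she either waits, or borrows $3$ (that is, $\alpha=-3$) and moves to $r$. At $r$ she repays $3$ and the game ends. Apart from termination, stakes change only at $s$. In the absence of buyouts, $s$ keeps mass $1$ and sends mass $1$ to $z$ in each round.

Fix $\sigma$, and let player 2 never buy out. The total mass $\mu$ with which player 1 buys out at $s$ or $z$ does not depend on her other choices. If $\mu\geq1/2$, she always ends the game at $z$, and the return is $-3\mu$. If $\mu<1/2$, she always pays at $z$, so that the mass entering $w$ by time $n$ lies between $n/2-1$ and $n$. She borrows exactly in the rounds $n_j+1$, where $n_j=j!$. After such a round, plays that entered $w$ at a time in $(n_{j-1},n_j]$ show winnings $-2$ per unit stake, through either borrowing or buyout. The other plays contribute at most $n_{j-1}+1$. Hence $\E W_{n_j+1}\to-\infty$, and $\E G^-=\infty$.

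Now fix $\tau$. Let $m$ be the total mass with which player 2 pays $1$ at $z$ when player 1 never buys out. If $m<\infty$, never buying out gives $\E G^-\leq3m$ and a nonnegative classical return. If $m=\infty$, he buys out at $s$ at a late time. This costs at most $3$ and yields an arbitrarily large classical return.
\end{proof}

\subsection{The Perron return}
Fix $(\sigma,\tau)$. In this subsection we consider only histories of positive probability, and only plays all of whose initial segments have positive probability. A real function $M$ of histories is a {\it submartingale} if $M(h)\leq\E[M(hc)\,|\,h]$ for each $h$. Supermartingales and martingales are defined similarly. These expectations are finite sums.

\begin{definition}\label{perron}
For a real function $F$ of histories, the {\it Perron return} is
$$
R(F)=\sup\Big\{M_0:\ M\hbox{ is a submartingale and }\limsup_{n\to\infty}(M_n-F_n)\leq0\hbox{ on every play}\Big\},
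$$
with $\sup\emptyset=-\infty$. The return to player 1 under settlement $k$ is $R_k(\sigma,\tau)=R(F^k)$.
\end{definition}

The condition is imposed on {\it every} play, including those of probability zero. This takes the place of uniform integrability.

\begin{lemma}[Comparison]\label{compare}
If $N$ is a supermartingale with $\limsup_n(N_n-F_n)\geq0$ on every play, then $R(F)\leq N_0$.
\end{lemma}

\begin{proof}
Let $M$ be a submartingale with $M_0-N_0=\delta>0$. Since $M-N$ is a submartingale, each history has a successor at which $M-N$ is at least as large. Following these successors gives a play with $M_n\geq N_n+\delta$ for all $n$. On it, $\limsup_n(M_n-F_n)\geq\delta$.
\end{proof}

\begin{lemma}[Consistency]\label{consistent}
If $(\sigma,\tau)$ has a classical return, then $R_0(\sigma,\tau)=e(\sigma,\tau)$.
\end{lemma}

\begin{proof}
Let $G^\pm_m$ be the gains and losses of the first $m$ rounds. If $\E G^-<\infty$, the martingale $M(h)=\E[G_m^+-G^-\,|\,h]$ satisfies $M_n\leq W_n$ for $n\geq m$. Letting $m\to\infty$ gives $R_0\geq e$. If $\E G^+<\infty$, the martingale $N(h)=\E[G^+-G^-_m\,|\,h]$ satisfies $N_n\geq W_n$ for $n\geq m$, and Lemma \ref{compare} gives $R_0\leq e$. When $e$ is infinite, the one applicable inequality suffices.
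\end{proof}

\begin{remark}\label{natural}
If $F$ is a martingale, then $R(F)=F_0$. In particular, the doubling strategy in a fair game returns zero, as intended by the truncation in \cite{CCZ}. Moreover, $R$ is the {\it smallest} evaluation that gives each martingale its initial value and is monotone under eventual domination on every play. Indeed, if $M$ is as in Definition \ref{perron}, then $F$ eventually dominates the martingale part of $M-\eps$. For deterministic play, $R(F)=\liminf_nF_n$. In general $R(F)$ may differ from $\liminf_n\E F_n$.
\end{remark}

\section{Analytic framework: value of multi-state games}\label{s:value}

\subsection{Saturated supersolutions}
In this subsection $T$ may be any monotone map of $\R^S$ into itself for which $k$ has barriers $a,b$.

\begin{definition}
A function $v$ is {\it saturated} for $k$ if every subsolution $u$ with $u\leq v\vee k$ satisfies $u\leq v$.
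\end{definition}

The interpretation is that player 1 can maintain a claim $u$ indefinitely if it is a subsolution. Such a claim is good if at each state it is covered either by the settlement or by what he is already known to be able to force.

\begin{lemma}\label{least}
There is a least saturated supersolution $V_k$. It is a fixed point of $T$, lies between $a$ and $b$, and is nondecreasing in $k$ and in $T$.
\end{lemma}

\begin{proof}
The supersolution $b$ is saturated because $b\vee k=b$. Every saturated $v$ satisfies $v\geq a$ because $a\leq k$. Let $V$ be the pointwise infimum of all saturated supersolutions $v$. Then $TV\leq Tv\leq v$ for each $v$, so $TV\leq V$. A subsolution $u\leq V\vee k$ lies below each $v$, so $V$ is saturated.

Next, $TV$ is a supersolution. It is saturated too, since a subsolution $u\leq TV\vee k$ satisfies $u\leq V$, whence $u\leq Tu\leq TV$. Thus $TV=V$. Finally, a saturated supersolution remains one when $T$ or $k$ is decreased.
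\end{proof}

We record a local comparison principle for use in Sections \ref{s:finite} and \ref{s:perfect}.

\begin{lemma}\label{local}
Let $k=0$, $V=V_0$, $U\subset S$, and $z:U\to\R$.

{\rm(a)} Suppose $z\leq0$, and let $u=V\vee z$ on $U$ and $u=V$ elsewhere. If $Tu\geq z$ on $U$, then $V\geq z$ on $U$.

{\rm(b)} Suppose $z\geq0$, and let $w=V\wedge z$ on $U$ and $w=V$ elsewhere. If $Tw\leq z$ on $U$, then $V\leq z$ on $U$.
\end{lemma}

\begin{proof}
(a) Since also $Tu\geq TV=V$, the function $u$ is a subsolution. As $u\leq V\vee0$, saturation gives $u\leq V$.

(b) Likewise $w$ is a supersolution. A subsolution $u\leq w\vee0$ satisfies $u\leq V$ by saturation of $V$, and $u\leq z$ on $U$ because $z\geq0$. Hence $w$ is saturated, and $V\leq w$.
\end{proof}

\subsection{The minimax theorem}

\begin{theorem}\label{main}
Consider a generalized recursive game as in Section \ref{s:desc} and a settlement $k$ that has barriers; in a game with buyout, $k$ may be arbitrary. Then, from every initial state $s$,
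\begin{equation}\label{minimax}
\sup_\sigma\inf_\tau R_k(\sigma,\tau)=\inf_\tau\sup_\sigma R_k(\sigma,\tau)=V_k(s).
\end{equation}
\end{theorem}

\begin{proof}
Write $V=V_k$, and fix $\eps>0$.

\medskip
{\it Step 1. (A strategy for player 2.)} Let $p=V\vee k$, and define $u_0=p$, $u_{j+1}=p\wedge Tu_j$. This sequence is nonincreasing and bounded below by $V$. Its limit is a subsolution below $p$, so by saturation
\begin{equation}\label{down}
u_j\downarrow V,\qquad Tu_j\downarrow V\qquad\hbox{pointwise}.
\end{equation}

We attach to each history $h$ a block number $\ell(h)\geq1$ and a counter $j(h)\geq0$. To {\it start block $\ell$ at $h$} means to set $\ell(h)=\ell$ and, using \eqref{down}, to choose $j(h)$ with
$$
F^{Tu_{j(h)}}(h)\leq F^V(h)+\eps2^{-\ell}.
$$
Start block $1$ at the empty history. Suppose that $h$ has labels $\ell,j$, and let $hc$ be a successor. If $u_j(s(c))=p(s(c))$, start block $\ell+1$ at $hc$. Otherwise $j\geq1$ and $u_j(s(c))=Tu_{j-1}(s(c))$, and we give $hc$ the labels $\ell,j-1$. Since the counter decreases within a block, infinitely many blocks start on every play.

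Let $\tau(h)$ be optimal for $Tu_{j(h)}$, and define
$$
N_0=V(s)+\eps,\qquad N(hc)=F^{u_{j(h)}}(hc)+\eps2^{-\ell(h)}.
$$
For every history $h$ we have
\begin{equation}\label{inv}
N(h)\geq F^{Tu_{j(h)}}(h)+\eps2^{-\ell(h)}.
\end{equation}
Indeed, equality holds if no block starts at $h$. If block $\ell$ starts at $h$, then $N(h)\geq F^V(h)+\eps2^{-(\ell-1)}$, and \eqref{inv} follows from the choice of $j(h)$.

By \eqref{inv} and the reverse of \eqref{step}, $N$ is a supermartingale under $(\sigma,\tau)$ for every $\sigma$. Whenever a block after the first starts, $N\geq F^p\geq F^k$. Lemma \ref{compare} therefore gives $R_k(\sigma,\tau)\leq V(s)+\eps$ for all $\sigma$.

\medskip
{\it Step 2. (Certificates for player 1.)} A {\it certificate} at $s$ consists of a strategy $\sigma$ and a real function $M$ on all histories from $s$, such that
$$
M(h)\leq\sum_cq_{s(h)}(c|\sigma(h),y)M(hc)\quad\hbox{for all }h,y,
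$$
and $\limsup_n(M_n-F^k_n)\leq0$ on every play. It ensures $R_k(\sigma,\tau)\geq M_0$ for all $\tau$. Let $L(s)$ be the supremum of $M_0$ over certificates at $s$. Playing optimally for $Ta$, with $M=F^a$, gives a certificate. Together with Step 1, this yields
\begin{equation}\label{chain}
a(s)\leq L(s)\leq\sup_\sigma\inf_\tau R_k\leq\inf_\tau\sup_\sigma R_k\leq V(s).
\end{equation}

Subtracting a positive constant from $M$ preserves the certificate conditions. Also, a certificate $M$ at $s(h)$ gives one on the continuations of $h$, namely $W(h)+Z(h)M$. It follows that on the continuations of $h$ there is a certificate with any prescribed initial value less than $F^L(h)$. If $Z(h)=0$, a constant will do.

\medskip
{\it Step 3. (Saturation of $L$.)} We claim that
\begin{equation}\label{claim}
\hbox{if $u\leq L\vee k$, and $u\leq Tu$ on the set $\{u>L\}$, then $Tu\leq L$.}
\end{equation}
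Starting from any state $s$, let player 1 play optimally for $Tu$, with $M_0=Tu(s)-\eps$ and thereafter $M=F^u-\eps$. He continues until the first nonempty history $h$ with $u(s(h))\leq L(s(h))$. There he switches to a certificate with initial value $F^u(h)-\eps$.

The submartingale inequality holds before the switch by \eqref{step} and the hypothesis on $u$. On a play with no switch we have $u(s_n)>L(s_n)$ for all $n\geq1$, hence $u(s_n)\leq k(s_n)$ and $M_n\leq F^k_n$. We have thus built a certificate, and \eqref{claim} follows on letting $\eps\to0$.

Taking $u=L$ in \eqref{claim} shows that $L$ is a supersolution. Taking any subsolution $u\leq L\vee k$ gives $u\leq Tu\leq L$, so $L$ is saturated. Hence $V\leq L$, and \eqref{chain} proves \eqref{minimax}.
\end{proof}

\begin{remark}\label{sandwich}
The function $N$ of Step 1 satisfies $N\geq F^V$, since $u_j\geq V$. Every certificate satisfies $M\leq F^V$. When $Z(h)>0$ this follows by restricting to continuations of $h$, rescaling, and using $L=V$. When $Z(h)=0$ it follows from Lemma \ref{compare} with a constant supermartingale.
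\end{remark}

\begin{remark}\label{needed}
Some hypothesis such as buyout is needed. Consider a first round with matrix
$$
\begin{pmatrix}1&-\infty\\0&+\infty\end{pmatrix},
$$
where a finite entry ends the game with that payoff, and $\pm\infty$ denotes a state paying $\pm1$ forever at constant stakes. Player 1 cannot risk the first row, nor player 2 the second column. The maximin and minimax of $R_0$ are $0$ and $1$.
\end{remark}

\subsection{Values and fixed points}

\begin{corollary}\label{fixed}
For a game with buyout, the following hold.

{\rm(i)} If $k$ is a subsolution or a supersolution, then $V_k=\lim_nT^nk$.

{\rm(ii)} The set of values $\{V_k:k\in\R^S\}$ is the set of fixed points of $T$.

{\rm(iii)} With immediate buyout at fee $t$, we have $\underline V=V_{-t}$ and $\overline V=V_t$. Thus $\underline V=\overline V$ if and only if the value is independent of the settlement.

{\rm(iv)} For finite games, $V_k$ is a semialgebraic function of $\alpha$ and $k$. If all data are rational, its coordinates are algebraic numbers that can be computed exactly.
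\end{corollary}

\begin{proof}
(i) If $k\leq Tk$, then $k\leq V_k$ by saturation. So $T^nk$ increases to a fixed point $v$ with $k\leq v\leq V_k$. This $v$ is saturated since $v\vee k=v$, and hence equals $V_k$. If $Tk\leq k$, then $T^nk$ decreases to a fixed point $v\geq a$. Every subsolution below $k$ lies below each $T^nk$, so $v$ is saturated and $V_k\leq v$. Conversely, $v\leq V_k$ because $v$ is a subsolution below $k$.

Assertions (ii) and (iii) follow from (i), Lemma \ref{least}, and \eqref{ccz}. For (iv), the relation $w=Tv$ and the definition of $V_k$ are first-order formulas over the ordered field $\R$, so the Tarski--Seidenberg theorem applies \cite{BCR}.
\end{proof}

With a single state, case (i) always applies. The next example shows what changes with two states.

\begin{example}\label{petersburg}
Two players roll in turn, each roll winning the stakes with probability $1/4$. Before rolling, a player either doubles the stakes or freezes them for the rest of the game. Freezing is worth $1/7$ to the roller, and we treat it as termination with that payoff. This is a simplified version of the Petersburg positions of backgammon, discussed by R.~Floyd and D.~Zare. With state $i$ denoting the turn of player $i$,
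$$
T(v_1,v_2)=\Big(\tfrac17\vee\big(\tfrac12+\tfrac32v_2\big),\ \big(-\tfrac17\big)\wedge\big(-\tfrac12+\tfrac32v_1\big)\Big).
$$
The iterates $T^n0$ eventually alternate between $(\frac17,-\frac17)$ and $(\frac27,-\frac27)$. The fixed points are $(\frac17,-\frac27)$, $(\frac15,-\frac15)$, and $(\frac27,-\frac17)$. At the symmetric one both players always double, and $\E G^+=\E G^-=\infty$. The first is saturated for $k=0$, since a subsolution with $u_1\leq\frac17$ has $u_2\leq-\frac27$. Hence $V_0=(\frac17,-\frac27)$.

The asymmetry arises because $R$ is a lower return, like a lim inf. Exchanging the players in Theorem \ref{main} shows that the upper return $-R(-F^k)$ also yields a value, here $(\frac27,-\frac17)$.
\end{example}

\section{Analysis of finite-state games: diminishing returns}\label{s:finite}
We now ask whether good play leads to convergent payoffs. Throughout this section $S$ is finite, and $e(\sigma,\tau)$ is regarded as a function of the initial state. We use the following observation twice.

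\begin{lemma}\label{drain}
Let $x,y$ be stationary strategies, $u\leq w$, and $\delta>0$. Suppose that for all $s$,
$$
\Psi_s(x,y;u)\geq u(s)+\delta,\qquad\Psi_s(x,y;w)\leq w(s).
$$
Then $\E_{x,y}Z_n$ decays exponentially, the pair is convergent, and $u\leq e(x,y)\leq w$.
\end{lemma}

\begin{proof}
Write $\Psi(x,y;v)=A+Bv$, where $B$ is a nonnegative matrix, and let $f=w-u$. Then $0\leq Bf\leq f-\delta$. Hence $f\geq\delta$ and $Bf\leq(1-\delta/\max f)f$. So $\E Z_n=B^n\mathbf 1$ decays exponentially. Now let $n\to\infty$ in $\E F^u_n\geq u$ and $\E F^w_n\leq w$.
\end{proof}

\subsection{Equilibria without lost funds}
In the accounting of \cite{CCZ}, an unclaimed pot is lost to both players. Player 1 holds $F^{-t}_n$, player 2 holds $-F^t_n$, and the sum $-2tZ_n$ is not zero. Even when $\underline V<\overline V$, no such loss need occur in equilibrium.

\begin{theorem}\label{noloss}
Suppose that $S$ is finite and the game has immediate buyout with fee $t$. For each $\eps>0$ there are stationary strategies $x,y$ under which expected stakes decay exponentially, whose return $e$ is within $\eps$ of $\underline V$, and such that
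\begin{equation}\label{nash}
\E_{\sigma,y}F^{-t}_n\leq e+\eps,\qquad\E_{x,\tau}F^t_n\geq e-\eps\qquad\hbox{for all }\sigma,\tau,n.
\end{equation}
The same holds with $\overline V$ in place of $\underline V$.
\end{theorem}

\begin{proof}
For $\delta>0$, let $u_\delta=\lim_n(T-\delta)^n(-t-\delta)$ be the least fixed point of $v\mapsto Tv-\delta$. As $\delta\downarrow0$, $u_\delta$ increases to a fixed point of $T$ not exceeding $\underline V$, hence to $\underline V$. Fix $\delta$ with $u_\delta\geq\underline V-\eps$. Let $x$ be optimal for $Tu_\delta=u_\delta+\delta$, and let $y$ be optimal for $T\underline V=\underline V$.

Lemma \ref{drain} gives the decay and $u_\delta\leq e\leq\underline V$. Against $y$, the process $F^{\underline V}\geq F^{-t}$ is a supermartingale. Against $x$, the process $F^{u_\delta}\leq F^t$ is a submartingale. This proves \eqref{nash}. The argument for $\overline V$ is symmetric.
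\end{proof}

\subsection{Stationary saddle points for generic payoffs}
For the rest of Sections \ref{s:finite} and \ref{s:perfect} we take $k=0$. The following notion involves only ordinary expectations.

\begin{definition}\label{saddle}
A {\it convergent $\eps$-saddle point} is a convergent pair $(\sigma^*,\tau^*)$ such that
$$
e(\sigma,\tau^*)-\eps\leq e(\sigma^*,\tau^*)\leq e(\sigma^*,\tau)+\eps
$$
for all $\sigma$ and $\tau$ for which the respective classical return is defined, whether finite or infinite. When $\eps=0$ we speak of a {\it convergent saddle point}.
\end{definition}

Given a game $\Gamma$, let $\Gamma^\lambda$ be obtained by adding the constant $\lambda$ to every payoff $\alpha(c)$. Its value map is $T+\lambda$. Denote its value for $k=0$ by $V^\lambda$.

\begin{theorem}\label{generic}
Let $\Gamma$ be a finite game with buyout. For all but finitely many $\lambda\in\R$, the following hold in $\Gamma^\lambda$ for every $\eps>0$ and every initial state.

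{\rm(i)} There are $\eps$-optimal strategies in \eqref{minimax} under which $\sum_n\E Z_n<\infty$.

{\rm(ii)} There is a convergent $\eps$-saddle point in stationary strategies, with exponentially decaying expected stakes and return within $\eps$ of $V^\lambda$.

\noindent In particular, for fixed $q$ and $\beta$ these conclusions hold for almost every payoff vector $\alpha$.
\end{theorem}

\begin{proof}
The map $\lambda\mapsto V^\lambda$ is nondecreasing and semialgebraic, so it has finitely many discontinuities. We prove (i) and (ii) at each point of continuity. The last assertion then follows from Fubini's theorem. After translation, the point is $\lambda=0$. Choose $\delta>0$ such that $u=V^{-\delta}$ and $w=V^\delta$ satisfy $w-u\leq\eps/2$. Then
$$
u\leq V^0\leq w,\qquad Tu=u+\delta,\qquad Tw=w-\delta.
$$

(i) Take a certificate $(\sigma,M)$ for $\Gamma^{-\delta}$ with $M_0\geq u(s)-\eps/2$. Take $(\tau,N)$ from Step 1 of Theorem \ref{main} for $\Gamma^\delta$, with $N_0=w(s)+\eps/2$. The winnings in $\Gamma^{\pm\delta}$ are $W_n\pm\delta\sum_{m<n}Z_m$, so both strategies are $\eps$-optimal in $\Gamma$. By Remark \ref{sandwich},
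$$
N_n-M_n\geq2\delta\sum_{m<n}Z_m.
$$
The left side is a supermartingale under $(\sigma,\tau)$, so $2\delta\sum_m\E Z_m\leq N_0-M_0$.

(ii) Perturbing optimal actions for $Tu$ and $Tw$, choose stationary $x,y$ that give positive probability to every action and satisfy
$$
\Psi_s(x,j;u)\geq u(s)+\delta/2,\qquad\Psi_s(i,y;w)\leq w(s)\qquad\hbox{for all }s,i,j.
$$
Lemma \ref{drain} gives the decay and $u\leq e(x,y)\leq w$. It remains to show that $e(x,\tau)\geq u$ when $\E_{x,\tau}G^+<\infty$, and that $e(\sigma,y)\leq w$ when $\E_{\sigma,y}G^-<\infty$.

Let $A_0=\emptyset$. Let $A_{r+1}$ consist of the states $s$ at which, for each $j$, some outcome with $q_s(c|x,j)>0$ has either $\alpha(c)>0$, or $\beta(c)>0$ and $s(c)\in A_r$. These sets increase and stabilize by $r=d:=|S|$. At each state of $U=S\setminus A_d$, player 2 has an action all of whose possible outcomes have $\alpha\leq0$ and either terminate or lead into $U$. Here we use the full support of $x$. Lemma \ref{local}(b), applied to $T-\delta$ with $z=0$, gives $u\leq0$ on $U$.

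Let $\rho\in(0,1]$ be a lower bound for the nonzero numbers among $q_s(c|x,j)$, $\beta(c)$, and $|\alpha(c)|$. By induction on $r$, expected future gains from a history $h$ ending in $A_r$ are at least $\rho^{2r}Z(h)$, whatever $\tau$ may be. Hence, if $\E G^+<\infty$,
$$
\E\big[Z_nu(s_n)^+\big]\leq\rho^{-2d}\max|u|\;\E\big[G^+-G^+_n\big]\to0.
$$
Since $F^u$ is a submartingale, $\E W_n\geq u(s)-\E[Z_nu(s_n)^+]$, and so $e(x,\tau)\geq u$. The bound against $y$ follows in the same way, with signs reversed and Lemma \ref{local}(a) applied to $T+\delta$.
\end{proof}

The exceptional values of $\lambda$ do occur.

\begin{proposition}\label{nosaddle}
There is a symmetric finite game with two states and buyout that has no convergent $\eps$-saddle point for any $\eps<1/2$.
\end{proposition}

\begin{proof}
At the initial state $s$ either player may quit, paying $1$; nothing is paid if both quit. Otherwise the stakes double and a fair coin sends play to $s$ or $z$. At $z$ each player {\it stands}, {\it bets}, or {\it attacks}, and the game ends. An attack wins $1$ from a stand and loses $1$ to a bet. Two bets lead to a fair coin toss for $1$. All other combinations pay nothing.

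Suppose there is a convergent $\eps$-saddle point, with return $e$. Let $x_n,y_n$ be its mixed actions when $z$ is reached at time $n$. Let $\nu_n$ be the probability that the strategy of player 2 does not quit in $n$ successive rounds at $s$. If player 1 does not quit, $\nu_n$ is the mass reaching $z$ at time $n$. Set
$$
\mu_2=1-\lim_n\nu_n,\qquad a_2=\sum_n\nu_ny_n({\rm attack}),
$$
and define $\mu_1,a_1$ symmetrically.

If $a_2=\infty$, player 1 wins arbitrarily much by betting up to a late time and then quitting. So $a_2<\infty$. He may then never quit, bet up to a late time, and stand afterward. This has finite expected losses and a return approaching $\mu_2+a_2$. Thus $\mu_2+a_2\leq e+\eps$, and likewise $\mu_1+a_1\leq-e+\eps$.

It follows that mass at least $1-2\eps>0$ reaches $z$ at every time. Convergence then forces $x_n({\rm bet})y_n({\rm bet})\to0$. By symmetry we may suppose that $y_n({\rm bet})\leq1/4$ for infinitely many $n$. As $y_n({\rm attack})\to0$, an attack earns at least $(1-2\eps)/4$ at infinitely many times. By attacking at those times, betting at the others, and quitting late, player 1 wins arbitrarily much. This is a contradiction.
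\end{proof}

\section{Analysis of games with perfect information}\label{s:perfect}
A finite game has {\it perfect information} if at each state only one designated player has a choice, and the outcome reveals the action chosen. For such games no genericity is needed. We write $q(c|i)$ for the outcome probabilities of action $i$, and list as its outcomes only those of positive probability.

\begin{theorem}\label{perfect}
Every finite game with perfect information and buyout has a convergent saddle point from every initial state. More precisely, there are a fixed point $v$ of $T$ and pure stationary strategies $x,y$ such that, from each state $s$, there is a convergent saddle point with return $v(s)$ in which play follows $x,y$ until someone deviates. If the data are rational, so is $v$.
\end{theorem}

We select $v$ by taxing player 1 and letting the tax tend to zero. The tax produces convergent play. Saturation and minimality then show that a player who tries to profit from divergence can be made to incur infinite expected losses.

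\subsection{The taxed game}
For $0<\eta\leq1$, let $T_\eta u(s)$ be the maximum or minimum, according to who moves at $s$, of
\begin{equation}\label{tax}
\Psi^\eta_s(i;u)=\sum_cq(c|i)\Big(\alpha(c)-\eta|\alpha(c)|+\beta(c)\,(u-\eta u^+)(s(c))\Big).
\end{equation}
These maps are monotone and increase to $T$ as $\eta\downarrow0$. They have common barriers for $k=0$: an upper barrier for $T$, and a lower barrier for the game with payoffs $\alpha-|\alpha|$. Let $v_\eta$ be the least saturated supersolution of $T_\eta$. By Lemma \ref{least}, $v_\eta$ increases as $\eta\downarrow0$ to a finite limit $v$, and $Tv=v$.

Call an action $i$ at $s$ {\it sound} if $\Psi_s(i;v)=v(s)$, and an {\it error} otherwise. Every state has a sound action. Fix $\gamma>0$ such that $|\Psi_s(i;v)-v(s)|\geq\gamma$ for all errors.

\subsection{Exposure to loss}
Say that an action {\it risks} a set $D\subset S$ if it has an outcome with either $\alpha(c)<0$, or $\beta(c)>0$ and $s(c)\in D$. Starting from $D_0=E_0=\emptyset$, we define two increasing sequences of sets.

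The set $E_{r+1}$ consists of the states at which player 2 moves and some action risks $E_r$, or player 1 moves and every action risks $E_r$. The set $D_{r+1}$ consists of the states with $v\leq0$ at which player 2 moves and some sound action risks $D_r$, or player 1 moves and every sound action risks $D_r$. Both sequences stabilize by $r=d=|S|$. Define $D'_r,E'_r$ in the same way, with the players exchanged and the signs of $\alpha$ and $v$ reversed.

\begin{lemma}\label{expose}
We have $\{v<0\}\subset D_d\cap E_d$ and $\{v>0\}\subset D'_d\cap E'_d$.
\end{lemma}

\begin{proof}
We apply Lemma \ref{local} to $T_\eta$ four times. Fix $\theta\in(0,1)$ with $\theta\max|v|\leq\gamma/2$.

\medskip
{\it Case 1. ($U=S\setminus E_d$.)} At a state of $U$, some action (if player 1 moves) or every action (if player 2 moves) has only outcomes with $\alpha\geq0$ that terminate or lead into $U$. Part (a) with $z=0$ gives $v\geq v_\eta\geq0$ on $U$.

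\medskip
{\it Case 2. ($U=S\setminus E'_d$.)} In the same way, part (b) with $z=0$ gives $v_\eta\leq0$ on $U$ for all $\eta$. Hence $v\leq0$ on $U$.

\medskip
{\it Case 3. ($U=\{v\leq0\}\setminus D_d$.)} Let $z=(1-\theta)v$, and define $u\geq v_\eta$ as in part (a). Take $\eta\leq\theta$ so small that $(1-\eta)v_\eta\geq(1-\theta)v$ on $\{v>0\}$, and $\Psi^\eta_s(i;v_\eta)\geq v(s)+\gamma/2$ for every error of player 2.

Let $i$ be a sound action at $s\in U$ that does not risk $D_d$. Its outcomes have $\alpha\geq0$, and terminate or lead into $U\cup\{v>0\}$. Comparing \eqref{tax} with \eqref{T} term by term,
$$
\Psi^\eta_s(i;u)\geq(1-\theta)\Psi_s(i;v)=z(s).
$$
If player 1 moves at $s$, he has such an action. If player 2 moves, all her sound actions are of this kind, while her errors give $\Psi^\eta_s(i;u)\geq v(s)+\gamma/2\geq z(s)$. Thus $T_\eta u\geq z$ on $U$. Part (a) gives $v\geq v_\eta\geq(1-\theta)v$ on $U$, so $v\geq0$ there.

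\medskip
{\it Case 4. ($U=\{v\geq0\}\setminus D'_d$.)} Let $z=(1-\theta)v$, and define $w\leq v_\eta\leq v$ as in part (b). At $s\in U$, some sound action (if player 2 moves) or every sound action (if player 1 moves) has only outcomes with $\alpha\leq0$ that terminate or lead into $U\cup\{v<0\}$. On this set $w\leq(1-\theta)v$, so such actions satisfy
$$
\Psi^\eta_s(i;w)\leq\Psi_s(i;w)\leq(1-\theta)\Psi_s(i;v)=z(s).
$$
Errors of player 1 give $\Psi^\eta_s(i;w)\leq v(s)-\gamma\leq z(s)$. Part (b) gives $v_\eta\leq(1-\theta)v$ on $U$ for all $\eta$, so $v\leq0$ there.
\end{proof}

\subsection{Enforcing the value}
Define pure stationary strategies $y,\hat y$ for player 2 as follows. At her states in $D_{r+1}\setminus D_r$, $y$ selects a sound action that risks $D_r$; elsewhere it selects any sound action. At her states in $E_{r+1}\setminus E_r$, $\hat y$ selects an action that risks $E_r$; elsewhere it is arbitrary.

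\begin{lemma}\label{enforce}
Player 2 has a strategy $\tau^\circ$, agreeing with $y$ until player 1 errs, such that $e(\sigma,\tau^\circ)\leq v$ whenever $\E_{\sigma,\tau^\circ}G^-<\infty$. Player 1 has a strategy $\sigma^\circ$ such that $e(\sigma^\circ,\tau)\geq v$ whenever $\E_{\sigma^\circ,\tau}G^+<\infty$.
\end{lemma}

\begin{proof}
The proof uses only $Tv=v$ and Lemma \ref{expose}, which are symmetric, so we treat player 2. Let $\kappa\geq1$ bound all $|v(s)|$ and $|\Psi_s(i;v)-v(s)|$, and let $\bar\beta=1\vee\max\beta$. Choose $\delta\in(0,1)$ with $\kappa\delta d\bar\beta^d\leq\gamma$.

In {\it normal mode}, player 2 follows $y$. Whenever player 1 errs in normal mode, she tosses an independent coin. With probability $\delta$ she enters {\it forcing mode}, follows $\hat y$ for the next $d$ rounds, and then returns to normal mode. By Kuhn's theorem \cite{K} this is equivalent to a strategy as defined in Section \ref{s:desc}. In the estimates we condition also on her past coin tosses.

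Let $\mu_m$ be the mass at time $m$ of the event that the mode is normal and player 1 errs in the next round. Let $f_m$ be the mass in forcing mode at time $m$. Then
$$
\kappa\sum_{m\leq n}f_m\leq\kappa\delta d\bar\beta^d\sum_{m<n}\mu_m\leq\gamma\sum_{m<n}\mu_m.
$$
Given the action taken, the mean increment of $F^v$ is zero for a sound action, at most $-\gamma Z_m$ for an error of player 1, and at most $\kappa Z_m$ in any case. Hence
$$
\E F^v_n\leq v(s)-\gamma\sum_{m<n}\mu_m+\kappa\sum_{m<n}f_m\leq v(s)-\kappa f_n.
$$
Since $W_n=F^v_n-Z_nv(s_n)$, we obtain
\begin{equation}\label{residual}
\E W_n\leq v(s)+\kappa\,\E\big[Z_n;\ \hbox{normal mode},\ v(s_n)<0\big].
\end{equation}

Let $\rho\in(0,1]$ be a lower bound for the nonzero numbers among $q(c|i)$, $\beta(c)$, and $|\alpha(c)|$. By induction, from a state of $E_r$ with at least $r$ forcing rounds left, the expected future losses of player 1 are at least $\rho^{2r}$ per unit stake.

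We claim that from a state of $D_r$ in normal mode they are at least $\delta\rho^{2(r+d)}$ per unit stake. If the action taken is sound, it risks $D_{r-1}$, and the claim follows by induction. Otherwise it is an error of player 1, so $\Psi_s(i;v)<v(s)\leq0$. It then has an outcome with $\alpha<0$, or one with $\beta>0$ leading into $\{v<0\}\subset E_d$. In the latter case forcing mode follows with probability $\delta$. Either way the expected losses are at least $\delta\rho^{2(1+d)}$, which proves the claim.

Since $\{v<0\}\subset D_d$, the last term of \eqref{residual} is at most $\kappa\delta^{-1}\rho^{-4d}\,\E[G^--G^-_n]$. This tends to zero when $\E G^-<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{perfect}]
Fix $\eta$ so small that $v^+\leq2v_\eta^+$ and every action attaining $T_\eta v_\eta$ is sound. Let $x$ select such an action at each state of player 1, and let $y$ be as above. Put $f=v-v_\eta\geq0$. The action $i$ prescribed by $(x,y)$ at any state $s$ satisfies $\Psi_s(i;v)=v(s)$ and $\Psi^\eta_s(i;v_\eta)\geq v_\eta(s)$. Subtracting,
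$$
f(s)\geq\sum_cq(c|i)\Big(\eta|\alpha(c)|+\beta(c)(f+\eta v_\eta^+)(s(c))\Big).
$$
Iteration gives
\begin{equation}\label{conv}
\E_{x,y}\Big[G^++G^-+\sum_{n\geq1}Z_nv_\eta(s_n)^+\Big]\leq f(s)/\eta.
\end{equation}
Thus $(x,y)$ is convergent, and $r_n:=\E_{x,y}[Z_nv(s_n)^+]\to0$. Since $F^v$ is a martingale under $(x,y)$, we have $\E W_n\geq v(s)-r_n$, and so $e(x,y)\geq v$. As $x$ never errs, Lemma \ref{enforce} gives $e(x,y)=e(x,\tau^\circ)\leq v$. Hence $e(x,y)=v$.

Let $\tau^*=\tau^\circ$. Let $\sigma^*$ follow $x$ through the first round $\zeta$ in which player 2 departs from $y$, and then start $\sigma^\circ$. This pair produces the play $(x,y)$. By Lemma \ref{enforce}, player 1 has no profitable deviation with a classical return.

Now let $\tau$ satisfy $\E_{\sigma^*,\tau}G^+<\infty$. Define $X_n=G^+-G^-$ on $\{\zeta\leq n\}$ and $X_n=W_n$ elsewhere. The stopped process $F^v_{\zeta\wedge n}$ is a submartingale. Applying Lemma \ref{enforce} at each of the finitely many histories at which a first departure occurs by time $n$, we get
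$$
\E X_n\geq\E F^v_{\zeta\wedge n}-\E\big[Z_nv(s_n)^+;\ \zeta>n\big]\geq v(s)-r_n.
$$
The last step uses the fact that, $y$ being pure, a history without departure is at least as likely under $(x,y)$ as under $(\sigma^*,\tau)$. Since $X_n\leq G^+$ and $X_n\to G^+-G^-$ almost surely, Fatou's lemma gives $e(\sigma^*,\tau)\geq v(s)$. So $(\sigma^*,\tau^*)$ is a convergent saddle point.

Finally, $v=\sum_nB^nA$ in the notation of Lemma \ref{drain}. For rational data, $\sum_n\xi^nB^nA$ is a rational function of $\xi$ over $\mathbb Q$. By Abel's theorem its limit as $\xi\uparrow1$ is $v$, which is therefore rational.
\end{proof}

\subsection{Backgammon}
Consider money backgammon with no limit on the doubling cube. We allow a player on turn to concede the maximal loss of three times the cube, and agree that a game that never ends pays nothing.

\begin{corollary}\label{backgammon}
Under these rules there is, from every position, a pair of strategies with the following properties.

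{\rm(i)} The final payment has finite expected absolute value, and its expectation is a rational multiple of the current cube.

{\rm(ii)} Neither player can gain by any other strategy for which the expected payment is defined, whether finite or infinite.

{\rm(iii)} Until someone deviates, all decisions are deterministic and depend only on the current position, dice, and cube ownership.
\end{corollary}

\begin{proof}
Take as state the board position, the phase of the turn, the dice, and the ownership of the cube. Take the cube as the stakes. An accepted double has $\beta=2$. The end of the game has $\beta=0$ and $\alpha\in\{\pm1,\pm2,\pm3\}$. All other outcomes have $\beta=1$, and all nonterminal outcomes have $\alpha=0$. This is a finite game with perfect information and buyout, and $G^\pm$ are the positive and negative parts of the final payment. Apply Theorem \ref{perfect}.
\end{proof}

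\begin{remark}\label{nonunique}
Convergent saddle points need not all have the same return. In Example \ref{petersburg}, Theorem \ref{perfect} must select one of the two outer fixed points, since sound play at the middle one diverges. By symmetry, both outer points are saddle returns. The usual proof of uniqueness compares a strategy from one saddle point with a strategy from the other, and here such a pair may have no classical return. We do not claim uniqueness in Corollary \ref{backgammon}.
\end{remark}

\section{Discussion and open problems}\label{s:disc}
Everett's theory has three main conclusions for finite recursive games: a value exists, it can be approached by stationary strategies, and it is the limit of the $n$-round values. With growing stakes and buyout, each fares differently. The first survives for the Perron return, though the value may depend on the settlement and on the choice of lower or upper return. The second survives for generic payoffs, in the sense of Definition \ref{saddle}, and can fail otherwise. The third fails already in Example \ref{petersburg}.

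Several questions remain. One is whether the saddle return of Corollary \ref{backgammon} is unique at the opening position of backgammon. Another is to characterize the finite games with simultaneous moves that admit convergent $\eps$-saddle points for every $\eps>0$; Theorem \ref{generic} and Proposition \ref{nosaddle} mark the two sides of this boundary. A third, related to the gambler's ruin problem raised in \cite{BLPWZ}, is to determine which fixed points arise as limits of games with large finite bankrolls. Finally, we have treated only two players or two coalitions. It is natural to ask when $n$ independent players have an equilibrium in which no funds are lost.

\appendix
\section{Undecidability of convergence of $n$-round values}\label{s:undec}
The value of the $n$-round game with settlement $k$ is $T^nk$. Although $V_k$ is computable by Corollary \ref{fixed}(iv), the limiting behavior of these truncations is not.

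\begin{proposition}\label{undec}
No algorithm decides, given a finite game with buyout and a settlement $k$, all with rational data, whether $T^nk$ converges. This is so even if the only decisions are whether to buy out.
\end{proposition}

\begin{proof}
Let $\sat(r)=0\vee(r\wedge1)$, applied coordinatewise. Siegelmann and Sontag \cite{SS} construct from a Turing machine and its input a system $\xi_{n+1}=\sat(P\xi_n+p)$, with rational $P$, $p$, and $\xi_0\in[0,1]^m$, having the following property. A designated coordinate $\xi^*$ is identically $0$ if the machine does not halt, and otherwise is $0$ until some time at which it equals $1$.

Adjoin coordinates $\ell,o$, initially $0$, and for a large integer $K$ consider
$$
\xi'=\sat(P\xi+p-K\ell\mathbf 1),\qquad\ell'=\sat(\ell+\xi^*),\qquad o'=\sat(1-o-K\ell).
$$
If the machine does not halt, $o$ alternates between $0$ and $1$. If it halts, then eventually $\ell=1$ and all other coordinates vanish. So convergence is undecidable for systems of this form.

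Write the enlarged system again as $\xi'=\sat(P\xi+p)$. Split $P=P^+-P^-$ into nonnegative matrices, and put $\bar\xi=\mathbf 1-\xi$. Since $\sat(1-r)=1-\sat(r)$,
$$
\xi'=\sat(P^+\xi+P^-\bar\xi+p-P^-\mathbf 1),\qquad
\bar\xi'=\sat(P^-\xi+P^+\bar\xi+\mathbf 1-p-P^+\mathbf 1).
$$
This has the form $v'=\sat(A+Bv)$ with $B\geq0$. It is the value map of the following game. Player 1 may end play receiving $0$, and failing that, player 2 may end it paying $1$. Otherwise state $s$ pays $A_s$, the next state $s'$ is drawn uniformly, and the stakes are multiplied by $|S|B_{ss'}$. Taking $k=(\xi_0,\mathbf 1-\xi_0)$ completes the proof.
\end{proof}

\end{document}
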